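# A Short Proof of the Error Bound for Data-Augmented Contrastive Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give an elementary proof of the main theorem of Li and Lin (2026), a non-asymptotic $L_2$ bound for data-augmented noise contrastive estimation with deep ReLU networks. The stochastic error is controlled by a two-term exponential inequality, applied when an observation is exchanged with an independent copy. The approximation error is controlled by a network built around one digit-by-digit routine. Apart from calculus and basic probability, the only result we import is Warren's bound on sign patterns of polynomials. The theorem is obtained for the prescribed widths and depths, with one logarithmic factor fewer and without the pseudo-dimension condition on the sample size.

**Keywords:** Contrastive learning, deep neural network, non-asymptotic error bound, nonparametric density estimation, symmetrization

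## 1. Introduction

Noise contrastive estimation (Gutmann and Hyvärinen, 2012) learns a density by classifying observations against simulated reference data. Li and Lin (2026) proposed mixing reference data into the observations first, which keeps the density to be learned away from zero. Their main result, Theorem 10, states that a ReLU network with unrestricted weights then attains the rate $n^{-2\beta/(d+2\beta)}$ for $\beta$-Hölder densities on $[0,1]^d$, up to logarithms and a prefactor polynomial in $d$.

Their proof passes through five lemmas and imports four theorems: a ratio-type deviation inequality (Györfi et al., 2002), a covering number bound (Anthony and Bartlett, 1999), a pseudo-dimension bound (Bartlett et al., 2019), and an approximation theorem (Jiao et al., 2023).

The closest statistical results concern deep density-ratio estimation (Xu et al., 2025; Zheng et al., 2026). The closest method is the offset Rademacher complexity of Liang et al. (2015), applied to deep logistic regression by Duan et al. (2023). It obtains fast rates from a negative quadratic term. Liang et al. split the resulting process into a multiplier part and a quadratic part, and treat each by symmetrization and contraction. The related idea of weighting the sample and the population unequally appears in Wegkamp (2003) and Zhivotovskiy and Hanneke (2018). We use both ideas, together with the double sample of Vapnik and Chervonenkis (1971).

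In approximation theory, the standard plan is to store local Taylor coefficients in the weights and recover them by bit extraction (Bartlett et al., 1998; Yarotsky, 2018; Lu et al., 2021; Jiao et al., 2023). We follow this plan. Sharper rates are known from more elaborate constructions (Yang, 2025; Nagler, 2026), but here the network must fit an architecture with given numerical constants.

Our contribution is to shorten the argument in three places.

(i) One Taylor expansion of the empirical loss gives the error decomposition. The population risk and its calibration are not needed.

(ii) One scalar inequality, (8) below, handles the multiplier and quadratic parts together. There is no contraction, localization, tail integration or pseudo-dimension.

(iii) One routine, computing $y\lfloor z\rfloor$, locates the input, decodes the Taylor coefficients and multiplies. This lets us prove the approximation bound in full instead of citing it.

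Section 2 recalls the estimator, Section 3 states three lemmas and the theorem, and Section 4 concludes. The proofs are in Appendix A, and the imported result is stated in Appendix B.

## 2. Data-augmented nonparametric noise contrastive estimation

This section fixes notation for the setting of Li and Lin (2026).

### 2.1 Methodology

Let $f_0$ be an unknown density and $f_{\mathcal R}$ a known reference density on $[0,1]^d$. Fix $\rho>0$ and $\nu\in\mathbb Z_+$ with $\rho n\in\mathbb Z_+$, and put
$$N=(1+\rho)n,\qquad m=(1+\nu)N,\qquad f_{\mathcal M}=\frac{f_0+\rho f_{\mathcal R}}{1+\rho}.$$
The sample consists of independent points $U_1,\dots,U_m$. The first $n$ have density $f_0$ and the others have density $f_{\mathcal R}$. The augmented data are the first $N$ points, so the labels $C_i=\mathbb 1\{i\le N\}$ are deterministic. The empirical risk is
$$\hat R(f)=-\frac1N\sum_{i=1}^m\Big\{C_i\log\frac{f}{f+\nu f_{\mathcal R}}(U_i)+(1-C_i)\log\frac{\nu f_{\mathcal R}}{f+\nu f_{\mathcal R}}(U_i)\Big\}.$$
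Given a measurable minimizer $\hat f_{\mathcal M}$ of $\hat R$ over a class $\mathcal F_n$, the estimator of $f_0$ is
$$\tilde f_n=(1+\rho)\hat f_{\mathcal M}-\rho f_{\mathcal R}.$$

### 2.2 Deep neural networks

Let $f_\theta$, $\theta\in\mathbb R^{\mathcal S}$, be the multi-layer perceptron with activation $\sigma(x)=x\vee0$ and $\mathcal D$ hidden layers of width $\mathcal W$. Narrower networks are included by setting weights to zero. The size is
$$\mathcal S=\mathcal W(d+1)+(\mathcal W^2+\mathcal W)(\mathcal D-1)+\mathcal W+1,$$
and we take $\mathcal F_n=\{f_\theta:\gamma\le f_\theta\le\Gamma\}$. No bound is placed on $\theta$.

## 3. Theoretical analysis

We write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm on $[0,1]^d$, and $\|g\|^2_{L_2(f_0)}=\int g^2f_0$. The notation $A\lesssim B$ means $A\le cB$ with $c$ depending only on $\nu,\rho,\gamma,\Gamma$.

### 3.1 Error decomposition

**Assumption 1** *There are positive constants $l,L,L_0$ such that $l\le f_{\mathcal R}\le L$ and $f_0\le L_0$. Moreover, $0<\gamma\le\rho l/(1+\rho)$ and $\Gamma\ge L_0\vee L$.*

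Under Assumption 1, $f_{\mathcal R}$, $f_{\mathcal M}$ and all $f\in\mathcal F_n$ take values in $[\gamma,\Gamma]$. Define
$$w=f_{\mathcal M}+\nu f_{\mathcal R},\quad p=\frac{f_{\mathcal M}}{w},\quad h_f=\log\frac f{f_{\mathcal M}},\quad H=\log\frac\Gamma\gamma,\quad a=\frac{\nu\gamma^2}{4(1+\nu)^2\Gamma^2}.$$
Then $|h_f|\le H$. Also $aH\le1/16$, because $a\le e^{-2H}/16$.

Let $(U_i')_{i\le m}$ be an independent copy of the sample, and set $T(f)=\sum_{i=1}^m\psi_{i,f}(U_i,U_i')$, where
$$\psi_{i,f}(u,v)=\{C_i-p(u)\}h_f(u)-2a\,h_f(u)^2-\{C_i-p(v)\}h_f(v)+a\,h_f(v)^2 .$$
The supremum of $T$ over $\mathcal F_n$ is measurable, by continuity in $\theta$.

**Lemma 2 (Error decomposition)** *Under Assumption 1,*
$$\frac{a\gamma}{\Gamma^2}\,\mathbb E\|\hat f_{\mathcal M}-f_{\mathcal M}\|_2^2\le\frac1N\,\mathbb E\sup_{f\in\mathcal F_n}T(f)+\frac{(1+\nu)\Gamma}{8\gamma^2}\inf_{f\in\mathcal F_n}\|f-f_{\mathcal M}\|_2^2. \tag{1}$$

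Lemma 2 is proved in Appendix A.1. We call the two terms on the right of (1) the stochastic error and the approximation error.

### 3.2 Stochastic error and approximation error

When $\psi_{i,f}(u,v)$ is added to $\psi_{i,f}(v,u)$, the linear terms cancel and a negative quadratic term remains. This is the basis of the next bound, proved in Appendix A.2.

**Lemma 3 (Stochastic error)** *Under Assumption 1, for $n\ge2$,*
$$\mathbb E\sup_{f\in\mathcal F_n}T(f)\lesssim\mathcal S\mathcal D\log(n\mathcal D).$$

Smoothness enters only through the approximation error. Write $\beta=s+r$, where $s\geq0$ is an integer and $r\in(0,1]$. Li and Lin denote $s$ by $\lfloor\beta\rfloor$; here $\lfloor\cdot\rfloor$ is always the ordinary integer part.

**Assumption 4 (Hölder smoothness)** *Both $f_0$ and $f_{\mathcal R}$ lie in the class $\mathcal H^\beta([0,1]^d,B_0)$ of Definition 9.*

**Lemma 5 (Approximation error)** *Let Assumptions 1 and 4 hold, and let $P,Q\in\mathbb Z_+$ satisfy*
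$$\mathcal W\ge30(s+1)d^{s+1}P,\qquad\mathcal D\ge10(s+1)^2Q\lceil\log_2(2Q)\rceil. \tag{2}$$
*Then*
$$\inf_{f\in\mathcal F_n}\|f-f_{\mathcal M}\|_2\le3B_0(s+1)^2d^{s+1/2}(PQ)^{-2\beta/d}. \tag{3}$$

Lemma 5 is proved in Appendix A.3. It takes the place of Theorem 3.3 of Jiao et al. (2023). The depth in (2) includes the layer that enforces the range $[\gamma,\Gamma]$.

### 3.3 Non-asymptotic error bound

The three lemmas yield the main theorem, as shown in Appendix A.4.

**Theorem 6 (Non-asymptotic error bound)** *Let Assumptions 1 and 4 hold and let $n\ge2$. If $P,Q\in\mathbb Z_+$ and*
$$\mathcal W=38(s+1)^2d^{s+1}P\lceil\log_2(8P)\rceil,\qquad\mathcal D=21(s+1)^2Q\lceil\log_2(8Q)\rceil,$$
*then*
$$\mathbb E\|\tilde f_n-f_0\|^2_{L_2(f_0)}\lesssim\mathcal S\mathcal D\frac{\log n}n+B_0^2(s+1)^4d^{2s+1}(PQ)^{-4\beta/d}. \tag{4}$$
*If instead, with $q_n=n^{d/\{2(d+2\beta)\}}$,*
$$\mathcal W=114(s+1)^2d^{s+1},\qquad\mathcal D=21(s+1)^2\lceil q_n\log_2(8q_n)\rceil,$$
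*then $\mathcal S=O((s+1)^6d^{2s+2}q_n\log n)$ and*
$$\mathbb E\|\tilde f_n-f_0\|^2_{L_2(f_0)}\lesssim(B_0\vee1)^2(s+1)^8d^{2s+2}\,n^{-\frac{2\beta}{d+2\beta}}(\log n)^3. \tag{5}$$
*Both bounds also hold for $\mathbb E\|\tilde f_n-f_0\|_2^2$.*

Theorem 6 contains Theorem 10 of Li and Lin (2026). Their version of (4) has an extra factor $\log\mathcal S$ in the first term and $d^{2s+(\beta\vee1)}$ in the second. Their version of (5) has $(s+1)^9d^{2s+(\beta\vee3)}(\log_2n)^4$ in place of $(s+1)^8d^{2s+2}(\log n)^3$. They also require $m$ to be at least the pseudo-dimension of $\mathcal F_n$. The condition $n\ge2$ is implicit in their statement, whose final bound vanishes at $n=1$.

**Remark 7** *Since $\mathrm{TV}(\tilde f_n,f_0)\le\frac12\|\tilde f_n-f_0\|_2$, taking square roots in (4) and (5) also gives the total variation bounds in their Theorem 13.*

**Remark 8** *The proof avoids two difficulties in the printed argument. First, that argument treats the augmented data as an i.i.d. sample from $f_{\mathcal M}$, although exactly $n$ points come from $f_0$. We need only that $U_i$ and $U_i'$ have the same law. Second, Lemma 29 there has the denominator $\alpha+n^{-1}\sum_i g(Z_i)-\mathbb Eg$, whereas Theorem 11.6 of Györfi et al. (2002) has $+\mathbb Eg$. The printed form would bound the probability of an upward deviation $\alpha$ for a single function by $4e^{-c\alpha n}$, contradicting the central limit theorem at $\alpha=n^{-1/2}$. We neither use nor assert their Lemma 7, which is derived from it.*

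## 4. Conclusions

We have derived the error bound of Li and Lin (2026) from a Taylor expansion, a random exchange of observations, a count of sign patterns and an explicit network. Counting the patterns directly on the double sample is what removes the factor $\log\mathcal S$ and the condition on the sample size.

## Appendix A. Proofs of lemmas and theorems

### A.1 Proof of Lemma 2

**Proof** For bounded measurable $g$, the sampling scheme gives $\sum_iC_i\mathbb Eg(U_i)=N\int gf_{\mathcal M}$ and $\sum_i(1-C_i)\mathbb Eg(U_i)=\nu N\int gf_{\mathcal R}$. Since $pw=f_{\mathcal M}$,
$$\sum_i\mathbb Eg(U_i)=N\int gw,\qquad\sum_i\mathbb E\big[\{C_i-p(U_i)\}g(U_i)\big]=0. \tag{6}$$

Up to a term not involving $f$, the $i$th summand of $N\hat R(f)$ is $\ell_i(h_f(U_i))$, where
$$\ell_i(t)=\log\{f_{\mathcal M}(U_i)e^t+\nu f_{\mathcal R}(U_i)\}-C_it .$$
We have $\ell_i'(0)=p(U_i)-C_i$. For $t$ between $0$ and $h_f(U_i)$, the number $F=f_{\mathcal M}(U_i)e^t$ lies in $[\gamma,\Gamma]$, so
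$$\ell_i''(t)=\frac{F\,\nu f_{\mathcal R}(U_i)}{\{F+\nu f_{\mathcal R}(U_i)\}^2}\in[4a,\,1/4].$$
Taylor's formula therefore gives, for all $f\in\mathcal F_n$,
$$2a\sum_ih_f(U_i)^2\le N\{\hat R(f)-\hat R(f_{\mathcal M})\}+\sum_i\{C_i-p(U_i)\}h_f(U_i)\le\frac18\sum_ih_f(U_i)^2. \tag{7}$$

Fix $f\in\mathcal F_n$ and write $\hat h=h_{\hat f_{\mathcal M}}$. By the left inequality in (7) and minimality, the terms of $T(\hat f_{\mathcal M})$ evaluated at the $U_i$ sum to at least
$$-N\{\hat R(\hat f_{\mathcal M})-\hat R(f_{\mathcal M})\}\ge-N\{\hat R(f)-\hat R(f_{\mathcal M})\}.$$
By (6) and the right inequality in (7), the last expression has mean at least $-(N/8)\int h_f^2w$. By (6) again, the terms evaluated at the $U_i'$ have total conditional mean $aN\int\hat h^2w$ given the sample. Hence
$$a\,\mathbb E\int\hat h^2w\le\frac1N\mathbb ET(\hat f_{\mathcal M})+\frac18\int h_f^2w .$$
Now (1) follows from $\gamma\le w\le(1+\nu)\Gamma$ and from $|g-f_{\mathcal M}|/\Gamma\le|h_g|\le|g-f_{\mathcal M}|/\gamma$ for $g\in\mathcal F_n$. ■

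### A.2 Proof of Lemma 3

**Proof** *Step 1. One pair of points.* Let $\lambda=a/16$. Write $t=\psi_{i,f}(u,v)$, $t'=\psi_{i,f}(v,u)$ and $z=h_f(u)^2+h_f(v)^2$, so that $t+t'=-az$. Since $|C_i-p|\le1$ and $aH\le1/16$,
$$|t|,|t'|\le2\{|h_f(u)|+|h_f(v)|\}\le4H\le1/\lambda .$$
In particular $t^2+t'^2\le16z$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$e^{\lambda\psi_{i,f}(u,v)}+e^{\lambda\psi_{i,f}(v,u)}\le2-\lambda az+16\lambda^2z=2. \tag{8}$$

*Step 2. Finitely many networks.* We use the layerwise count of Bartlett et al. (1998, 2019). Fix the $2m$ points $U_i,U_i'$. The *pattern* of $\theta$ records, at each of these points, which hidden neurons have positive input and which of the levels $\gamma e^{jH/n}$, $1\le j\le n$, the output exceeds.

Regard the output as layer $\mathcal D+1$. Once the records of layers $1,\dots,k-1$ are fixed, the inputs to layer $k$ at the $2m$ points are fixed polynomials in $\theta$ of degree at most $k$. The record of layer $k$ is then determined by the signs of at most $2mn\mathcal S$ such polynomials. By Lemma 10, it takes at most $2\{4emn(\mathcal D+1)\}^{\mathcal S}$ values. The number of patterns is therefore at most
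$$J=\{22mn(\mathcal D+1)\}^{\mathcal S(\mathcal D+1)}.$$
Form $\mathcal G\subset\mathcal F_n$ by choosing one network for each pattern that occurs in $\mathcal F_n$. For every $f\in\mathcal F_n$, some $g\in\mathcal G$ satisfies $|h_f-h_g|\le H/n$ at all $2m$ points.

*Step 3. Random exchange.* For $I\subset\{1,\dots,m\}$, let $T_I$ be $T$ with $U_i$ and $U_i'$ exchanged for all $i\in I$. Let $\mathbb E_I$ denote the average over all $2^m$ subsets, with the points and $\mathcal G$ held fixed. Multiplying (8) over $i$ gives $\mathbb E_Ie^{\lambda T_I(g)}\le1$ for each $g\in\mathcal G$.

As a function of $h_f(u),h_f(v)\in[-H,H]$, the quantity $\psi_{i,f}(u,v)$ is Lipschitz in each variable with constant $1+4aH\le2$. Step 2 and Jensen's inequality thus yield
$$\mathbb E_I\sup_{f\in\mathcal F_n}T_I(f)\le\frac{4mH}n+\frac1\lambda\log\sum_{g\in\mathcal G}\mathbb E_Ie^{\lambda T_I(g)}\le\frac{4mH}n+\frac{\log J}\lambda\lesssim\mathcal S\mathcal D\log(n\mathcal D).$$
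Each $\sup_fT_I(f)$ has the same law as $\sup_fT(f)$. Taking expectations over the points completes the proof. ■

### A.3 Proof of Lemma 5

**Proof** *Step 1. Gates.* Call $G(z,y)=y\,\mathbb 1\{z\ge0\}$ a *gate*. A *gate network* consists of layers of gates, each taking as arguments two affine functions of the preceding layer, followed by an affine output. Affine operations thus cost nothing, and one gate $G(0,y)$ carries a value $y$ to the next layer.

For fixed $(z,y)$ and all sufficiently large $M$,
$$G(z,y)=\sigma(M^2z+M+y)-\sigma(M^2z+M).$$
This is a variant of the familiar simulation of a threshold by two ReLUs (see Pan and Srikumar, 2016). Substituting it for every gate gives a ReLU network of the same depth and twice the width. By induction on the layers, the two networks agree at any fixed input once $M$ is large.

Append the layer $y\mapsto\gamma+\sigma(y-\gamma)-\sigma(y-\Gamma)$. It clips the output to $[\gamma,\Gamma]$ and cannot increase the distance to $f_{\mathcal M}$. Any spare layers can copy this positive output. By bounded convergence as $M\to\infty$, it suffices to find a gate network of width at most $\mathcal W/2$ and depth at most $\mathcal D-1$ whose error on $[0,1)^d$ is everywhere at most the right side of (3).

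*Step 2. One routine.* Put
$$b=2P,\qquad\tau=2(s+1)\lceil\log_2(2Q)\rceil,\qquad\Lambda=b^\tau\ge(2PQ)^{2(s+1)}.$$
For $z\in[0,\Lambda)$ and $y\in\mathbb R$, we compute $y\lfloor z\rfloor$ in $\tau$ layers by long multiplication (compare Liang and Srikant, 2017). If $0\le z<b^{j+1}$, then
$$\sum_{c=1}^{b-1}G(z-cb^j,y)=y\lfloor z/b^j\rfloor,\qquad\sum_{c=1}^{b-1}G(z-cb^j,1)=\lfloor z/b^j\rfloor .$$
For $j=\tau-1,\dots,0$, evaluate both sums in one layer. Add $b^j$ times the first to a running total, and subtract $b^j$ times the second from $z$, which leaves $0\le z<b^j$. The final total is the required product. Including the gates that carry $y$, $z$ and the total, each layer has $2b+1\le5P$ gates. We refer to this computation as a *call*.

*Step 3. The approximant.* Let $\delta=(PQ)^{-2/d}$ and $K=\lfloor1/\delta\rfloor$, and divide $[0,1)^d$ into half-open cubes of side $1/K$. The cube containing $x$ has index
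$$\kappa=\sum_{j=1}^dK^{j-1}\lfloor Kx_j\rfloor<K^d\le P^2Q^2 .$$
Let $c_\kappa$ be its center and $v=x-c_\kappa$. Then $v_j\in[-1/2,1/2)$ and $|v_j|\le1/(2K)\le\delta$. The Hölder class is convex, so it contains $f_{\mathcal M}$, and Taylor's formula gives
$$\Big|f_{\mathcal M}(x)-\sum_{|\alpha|\le s}\frac{\partial^\alpha f_{\mathcal M}(c_\kappa)}{\alpha!}v^\alpha\Big|\le B_0(\sqrt d\,\delta)^r\frac{(d\delta)^s}{s!}\le B_0d^{s+1/2}\delta^\beta. \tag{9}$$

Choose $\omega_\alpha(\kappa)\in\{0,\dots,\Lambda-1\}$ so that $B_0\{2\omega_\alpha(\kappa)/\Lambda-1\}$ is within $2B_0/\Lambda$ of the coefficient of $v^\alpha$ in (9). Set $\omega_\alpha(k)=0$ for $k\ge K^d$. Define
$$\bar v_j=\frac{\lfloor\Lambda(v_j+1/2)\rfloor}\Lambda-\frac12,\qquad\phi(x)=\sum_{|\alpha|\le s}B_0\Big\{\frac{2\omega_\alpha(\kappa)}\Lambda-1\Big\}\bar v^\alpha .$$
We have $|\bar v_j|\le1/2$ and $|\bar v_j-v_j|\le1/\Lambda\le\delta^\beta$. Each term of $\phi$ therefore differs from the corresponding Taylor term by at most $(s+2)B_0\delta^\beta$. There are at most $(s+1)d^s$ terms, so by (9),
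$$|\phi(x)-f_{\mathcal M}(x)|\le3B_0(s+1)^2d^{s+1/2}\delta^\beta .$$

*Step 4. Computing $\phi$.* The terms of $\phi$ are computed exactly and in parallel, each in four stages.

(a) *Locate.* Use $d$ parallel calls to find the $\lfloor Kx_j\rfloor$, and hence $\kappa$ and $v$. Two further parallel calls find $\lfloor\kappa/P\rfloor$ and $\lfloor\kappa/(P^2Q)\rfloor$. Affine operations then give the integers in
$$\kappa=\kappa_1+P\kappa_2+P^2Q\kappa_3,\qquad0\le\kappa_1<P,\quad0\le\kappa_2<PQ,\quad0\le\kappa_3<Q .$$
This takes $2\tau$ layers.

(b) *Look up.* For $0\le i<P$ and $0\le j<PQ$, pack $Q$ coefficients into the number
$$A(i,j)=\sum_{q=0}^{Q-1}\omega_\alpha(i+Pj+P^2Qq)\Lambda^{-q}\in[0,\Lambda),$$
and put $A(i,-1)=0$. One layer computes the $P$ indicators $G(\kappa_1-i,1)$, $0\le i<P$. Every function of $\kappa_1$ is a linear combination of them, so each term of the telescoping sum
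$$A(\kappa_1,\kappa_2)=\sum_{j=0}^{PQ-1}G\big(\kappa_2-j,\ A(\kappa_1,j)-A(\kappa_1,j-1)\big)$$
is a single gate. Evaluate $P$ terms per layer, carrying the indicators and a running total. This stage takes $Q+1$ layers of at most $2P+1$ gates.

(c) *Decode.* Start from $z=A(\kappa_1,\kappa_2)$. For $q=1,\dots,Q-1$, replace $z$ by
$$z+G\big(\kappa_3-q,\ \Lambda(z-\lfloor z\rfloor)-z\big).$$
This deletes the leading base-$\Lambda$ digit exactly $\kappa_3$ times and keeps $z$ in $[0,\Lambda)$. A last call returns $\lfloor z\rfloor=\omega_\alpha(\kappa)$. This stage takes $Q\tau+Q-1$ layers.

(d) *Multiply.* Start from $y=B_0\{2\omega_\alpha(\kappa)/\Lambda-1\}$. By the definition of $\bar v_j$, one call turns $y$ into $y\bar v_j$. The term is complete after at most $s\tau$ layers, and is carried forward if it finishes early.

Since $\tau\ge2$, the total depth, including the clipping layer, is at most
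$$(Q+s+2)\tau+2Q+1\le(2Q+s+3)\tau\le5(s+1)Q\tau\le\mathcal D .$$
In any layer, the computations above use at most $10Pd$ gates per term. At most $d+4$ further gates carry $x$ or $v$, the indices, and $z$. The total width is thus at most $15Pd\cdot(s+1)d^s\le\mathcal W/2$. ■

### A.4 Proof of Theorem 6

**Proof** We have $\tilde f_n-f_0=(1+\rho)(\hat f_{\mathcal M}-f_{\mathcal M})$ and $f_0\le\Gamma$. If $\mathcal D\le n$, Lemmas 2 and 3 give
$$\mathbb E\|\tilde f_n-f_0\|^2_{L_2(f_0)}\lesssim\mathbb E\|\tilde f_n-f_0\|_2^2\lesssim\mathcal S\mathcal D\frac{\log n}n+\inf_{f\in\mathcal F_n}\|f-f_{\mathcal M}\|_2^2. \tag{10}$$
If $\mathcal D>n$, then (10) holds simply because $|\tilde f_n-f_0|\le(1+\rho)\Gamma$. The first architecture satisfies (2), so Lemma 5 gives (4).

For the second architecture, take $P=1$ and $Q=\lceil q_n\rceil\le2q_n$. Then $Q\lceil\log_2(2Q)\rceil\le2q_n\log_2(8q_n)$, so (2) holds again. Moreover, $\mathcal S\le2\mathcal W^2\mathcal D$ and $\mathcal D=O((s+1)^2q_n\log n)$, which gives the stated size. By Lemma 5, the right side of (10) is at most a constant times
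$$(s+1)^8d^{2s+2}\frac{q_n^2}n(\log n)^3+B_0^2(s+1)^4d^{2s+1}q_n^{-4\beta/d}.$$
Since $q_n^2/n=q_n^{-4\beta/d}=n^{-2\beta/(d+2\beta)}$, this proves (5). ■

## Appendix B. Supporting definitions and lemmas

**Definition 9 (Hölder class)** *For $\beta=s+r$ as in Section 3.2, a function $f$ belongs to $\mathcal H^\beta([0,1]^d,B_0)$ if it is $s$ times continuously differentiable, $|\partial^\alpha f|\le B_0$ for $|\alpha|\le s$, and $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le B_0|x-y|^r$ for $|\alpha|=s$. Here $|\alpha|=\sum_j\alpha_j$ and $|x-y|$ is the Euclidean distance.*

**Lemma 10 (Warren, 1968; Theorem 8.3 in Anthony and Bartlett, 1999)** *Let $p_1,\dots,p_k$ be real polynomials of degree at most $\Delta$ in $\mathcal S$ variables, where $\Delta\ge1$ and $k\ge\mathcal S$. As $\theta$ ranges over $\mathbb R^{\mathcal S}$, the vector $(\mathbb 1\{p_j(\theta)>0\})_{j\le k}$ takes at most $2(2ek\Delta/\mathcal S)^{\mathcal S}$ values.*

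The same bound covers shorter lists, by repeating polynomials. Lemma 10 also underlies the pseudo-dimension bound used by Li and Lin.

## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8):2159–2173, 1998.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17, 2019.

C. Duan, Y. Jiao, L. Kang, X. Lu, and J. Z. Yang. Fast excess risk rates via offset Rademacher complexity. In *International Conference on Machine Learning*, pages 8697–8716, 2023.

M. U. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *Journal of Machine Learning Research*, 13:307–361, 2012.

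L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Y. Jiao, G. Shen, Y. Lin, and J. Huang. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *The Annals of Statistics*, 51(2):691–716, 2023.

C. Li and Y. Lin. A data-augmented contrastive learning approach to nonparametric density estimation. *Journal of Machine Learning Research*, 27:1–47, 2026.

S. Liang and R. Srikant. Why deep neural networks for function approximation? In *International Conference on Learning Representations*, 2017.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53(5):5465–5506, 2021.

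T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. 2026. *arXiv*: 2610.22693.

X. Pan and V. Srikumar. Expressiveness of rectifier networks. In *International Conference on Machine Learning*, 2016.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133(1):167–178, 1968.

M. Wegkamp. Model selection in nonparametric regression. *The Annals of Statistics*, 31(1):252–273, 2003.

S. Xu, Z. Yu, and J. Huang. Estimating unbounded density ratios: Applications in error control under covariate shift. 2025. *arXiv*: 2504.01031.

Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. *Applied and Computational Harmonic Analysis*, 2025. *arXiv*: 2409.00901.

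D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Conference on Learning Theory*, pages 639–649, 2018.

S. Zheng, G. Shen, Y. Lin, and J. Huang. Error analysis for deep ReLU feedforward density-ratio estimation with Bregman divergence. *Journal of Machine Learning Research*, 27(15):1–60, 2026.

N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742:27–49, 2018.
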